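\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bp}{\mathbf p}
\newcommand{\be}{\mathbf e}
\newcommand{\bo}{\mathbf 0}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\ord}[1]{\mathcal R\left(#1\right)}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\Vcr}{V_{\mathrm{cr}}}
\newcommand{\SQ}{\mathcal S^{\mathrm{NI}}_{\mathrm Q}}
\newcommand{\SW}{\mathcal S^{\mathrm{NI}}_{\mathrm W}}

\title[Stability Regions of Parallel Server Systems]{Stability Regions of Parallel Server Systems under Non-Idling Allocation Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

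\begin{document}

\begin{abstract}
Jobs arriving at $s$ identical parallel servers are sent to an idle server when there is one, and otherwise to the $i$th shortest queue with probability $p_i$. Moyal and Perry showed that such a system can be unstable at a traffic intensity $\rho<1$, and bounded its stability region from above for two families of vectors $\bp$. For exponential service times and renewal arrivals, we determine the stability region for every $\bp$. It is an interval $[0,\rho^*(\bp))$, whose endpoint is obtained from the convex minorant of the partial sums of $\bp$ and from the stationary laws of systems with fewer servers. If the arrivals are moreover Poisson, then both bounds of Moyal and Perry are exact, and $\min_\bp\rho^*(\bp)=1-(1+o(1))\sqrt{(\ln s)/s}$. Outside a boundary case, the same criterion decides stability when the servers are ranked by workload, for general service times with finite mean and an atomless interarrival law with full support. Finally, for Poisson arrivals and exponential service times, we find the exact region of the non-idling policy that mistakes the $m$th smallest workload for the smallest with probability $p$. This proves a conjecture of Moyal in the Markovian case, and disproves the conjecture of Moyal and Perry that queue-based and workload-based routing have the same stability region.
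\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

We study $s\ge2$ identical servers, each with its own unlimited buffer, that share a stream of jobs of rate $\lambda$. The mean service time is taken as the unit of time, so that the traffic intensity is $\rho:=\lambda/s$. A job is assigned to a server when it arrives and never moves afterwards. The dispatcher always recognizes an idle server, and uses it. When all servers are busy, it may misjudge their order: the job goes to the $i$th least loaded server with probability $p_i$. This is the \emph{non-idling $\bp$-allocation policy} of Moyal and Perry \cite{MP}, where $\bp=(p_1,\dots,p_s)$. The load of a server may be its queue length or its workload. For $\bp=(1,0,\dots,0)$, these two choices give the \emph{join the shortest queue} (JSQ) and \emph{join the shortest workload} (JSW) policies.

\subsection{Motivation and Goals}
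Consider queue-based routing with Poisson arrivals and exponential service times. It is shown in \cite{MP} that the policy is \emph{maximal}, i.e., stable for all $\rho<1$, if
\begin{equation}\label{gsc}
p_1+\dots+p_l\ge l/s\quad\text{for all } l\le s .
\end{equation}
Let $\bp_{p,m}$ be the vector with mass $1-p$ at rank $1$ and mass $p$ at rank $m$. The main instability result of that paper, \cite[Theorem 2]{MP}, states that stability under $\bp_{p,2}$ requires
\begin{equation}\label{Vcr}
\rho<\Vcr(p):=\frac{s-1}{2s}\left(1+\sqrt{1+\frac4{p(s-1)}}\right).
\end{equation}
A necessary condition $\rho<\Vcr(1,m)$, based on Erlang's loss formula, is also given for $\bp_{1,m}$. Neither condition is shown there to be sufficient, and the other vectors that violate \eqref{gsc} are not treated. Our goal is to find the stability region itself, for all $\bp$. We prove the following.

\begin{enumerate}
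\item For queue-based routing with exponential service times and renewal arrivals, the stability region is an interval $[0,\rho^*(\bp))$. Its endpoint is found by solving at most $s-1$ scalar equations, each involving one stationary probability of a system with fewer servers (Theorem \ref{thExact}, our main result). Condition \eqref{gsc} is necessary as well as sufficient for maximality (Corollary \ref{corMax}).
\item If in addition the arrivals are Poisson, then $\rho^*(\bp)$ lies between two explicit bounds, both necessary conditions of \cite{MP} are sufficient, and the worst allocation vector loses a fraction $(1+o(1))\sqrt{(\ln s)/s}$ of the capacity (\S\ref{secPoisson}).
\item Except in a case of equality, the criterion behind (1) also decides stability under workload-based routing, for i.i.d.\ service times with finite mean and an atomless interarrival law with full support (Theorems \ref{thStable} and \ref{thUnstable}).
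\item For Poisson arrivals and exponential service times, we compute the workload-based region of $\bp_{p,m}$, including its endpoint. It is strictly smaller than the queue-based region precisely when $m\ge3$ and $1-(m-1)/s<p<1$ (Theorem \ref{thWork}). The two regions were conjectured in \cite[\S7]{MP} to coincide.
\end{enumerate}

\subsection{Background: Front and Back Servers}
The mechanism of instability identified in \cite{Moy,MP} is a splitting of the system. A few ``front'' servers keep short queues and are often idle, while their overflow overloads the remaining ``back'' servers. To prove instability, it is enough to exhibit one such splitting. To prove stability, all of them must be excluded, and for a general $\bp$ the front may itself split.

We show that it suffices to examine the splittings at the vertices of the convex minorant of $l\mapsto p_1+\dots+p_l$. The reason is that a stable front of any other size satisfies the required inequality automatically, by rate conservation for its own longest queues. This observation uses no monotonicity, which is why it applies to workloads as well.

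\subsection{Notation}
We mostly keep the notation of \cite{MP}, and cite its results by their numbers in the 2019 arXiv version. Thus $\ii ab$ is the set of integers in $[a,b]$, $\be_i$ is the $i$th coordinate vector, and $\ord x$ is the nondecreasing rearrangement of a vector $x$. Inequalities and positive parts of vectors are taken coordinatewise, and $\le_{st}$ is the corresponding stochastic order. Note that $x\le y$ implies $\ord x\le\ord y$. Coordinates may equal $\infty$, and $\|x\|$ denotes the sum of the finite coordinates of $x\ge0$.

\subsection{Organization}
Section \ref{secLit} discusses earlier work, and Section \ref{secModel} sets up one recursion for both types of routing. Section \ref{secCrit} proves the criterion common to both. Queue-based routing is settled in Section \ref{secQ}, and compared with workload-based routing in Section \ref{secW}. Section \ref{secSum} lists what remains open. Three technical lemmas are proved in Appendix \ref{secApp}.

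\section{Related Literature}\label{secLit}

\paragraph{{\em Non-idling policies with routing errors.}}
Apart from \cite{MP}, the closest work is that of Moyal \cite{Moy}, on workload-based routing with the vector $\bp_{1,m}$. That paper observes that the workload recursion, unlike the one of Kiefer and Wolfowitz \cite{KW}, is not monotone, and obtains a sufficient condition for stability from a monotone upper bound. It conjectures \cite[\S3.4]{Moy} that, under Markov or similar assumptions, the system is stable if and only if the overflow of a loss system with $m-1$ servers is below the capacity of the other servers. For Poisson arrivals and exponential service times, this is the case $p=1$ of Theorem \ref{thWork}. For uniform $\bp$, our policy is the single-dispatcher form of join-the-idle-queue \cite{Lu}. Its monotonicity in the queue lengths was exploited by Stolyar \cite{Sto}, and Lemma \ref{lmMono} extends that coupling to all $\bp$.

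\paragraph{{\em Rank-based routing.}}
If idle servers receive no priority, each rank is fed at a constant rate, and the natural stability conditions are linear. Banerjee, Budhiraja and Estevez \cite{BBE} characterize positive recurrence of the heavy-traffic limit of such systems by partial sums. Luo and Zubeldia \cite{LZ} give partial-sum conditions for stability, and a majorization condition for throughput optimality, with heterogeneous servers. In our setting the rate into a rank also depends on how often all servers are busy, and this frequency has to be identified.

\paragraph{{\em Saturated subsystems.}}
Deciding stability from subsystems in which some queues are infinite is a classical idea; see \cite{Szp,FMM,FST}. Our criterion has the same recursive form as that of Borst, Jonckheere and Leskel\"a \cite{BJL} for queues with coupled service rates. Two of our steps have counterparts in Propositions 5 and 6 of that paper: averaging the drift of a nonnegative function, and comparing with an unreflected process. Their sharp characterization assumes monotone rates with uniform limits at infinity, and leaves out the boundary of the region. It does not apply here, because our queues interact through their ranks however long they are.

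\paragraph{{\em Clusters of ranked particles.}}
Particles with rank-dependent drifts stay together under a partial-sum condition \cite{PP}, and otherwise separate into clouds with increasing speeds; see \cite{Rey} and, for a lattice model, \cite{MMPW}. The blocks of \S\ref{secBlocks} are borrowed from that theory, with the $p_i$ in the role of the drifts.

\section{The Model}\label{secModel}

Jobs are numbered $t=0,1,\dots$, and each server handles its jobs in order of arrival. The time between arrivals $t$ and $t+1$ is $\tau_t/\lambda$, where the $\tau_t$ are i.i.d., strictly positive and of mean $1$. Job $t$ carries a rank $I_t$, and the $I_t$ are i.i.d.\ with law $\bp$. Interarrival times, ranks and service times are independent. We consider two models.

\begin{itemize}
\item In \textbf{model Q}, service times are i.i.d.\ exponential with mean $1$, and the load of a server is its number of jobs. We set $\sigma_t:=1$ and $D_i(t):=N_{t,i}(\tau_t/\lambda)$, where the $N_{t,i}$ are independent unit-rate Poisson processes of potential departures.
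\item In \textbf{model W}, the service times $\sigma_t$ are i.i.d., strictly positive and of mean $1$, and the load of a server is its workload. We assume that the law of $\tau_t$ has no atom and has support $\R_+$. We set $D_i(t):=\tau_t/\lambda$ for all $i$.
\end{itemize}

Let $X(t)$ and $Y(t)$ be the ordered load vectors just before and just after the arrival of job $t$. In both models,
\begin{equation}\label{rec}
\begin{gathered}
Y(t)=\ord{X(t)+\sigma_t\be_{J_t}},\qquad X(t+1)=\ord{(Y(t)-D(t))^+},\\
\text{where } J_t:=1\text{ if }X_1(t)=0,\text{ and }J_t:=I_t\text{ otherwise}.
\end{gathered}
\end{equation}
Each of $X$ and $Y$ is a Markov chain, and \eqref{rec} puts their invariant laws in one-to-one correspondence. We have $\E\sigma_t=1$ and $\E D_i(t)=1/\lambda$, and the variable $\min_iD_i(t)$ is unbounded. The variables
\[\xi_t:=\sigma_t+\max_iD_i(t)\]
are i.i.d.\ and integrable. We omit $t$ when referring to a generic step.

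\subsection{Saturated Systems and Stability Regions}
Let $\X$ be the compact space of ordered $s$-vectors with coordinates in $\Z_+\cup\{\infty\}$ (model Q) or in $[0,\infty]$ (model W). The recursion \eqref{rec} makes sense on $\X$. For $n\in\ii0s$, it preserves the set $\X_n$ of vectors with exactly $n$ finite coordinates. Let $\bo_n$ be the element of $\X_n$ whose finite coordinates vanish.

\begin{definition}
The \textbf{$n$-system} is the recursion \eqref{rec} on $\X_n$. It is \textbf{stable} if the mean return time of $X$ to $\bo_n$ is finite.
\end{definition}

The $s$-system is the original one. For $n<s$, the $n$-system describes $n$ front servers, which lose a job when they are all busy and its rank exceeds $n$. The $0$-system has a single state and is always stable.

The state $\bo_n$ can be reached in one step from every state of $\X_n$. By Kac's theorem \cite[Chapter 10]{MT}, the $n$-system is therefore stable if and only if it has an invariant probability, which is then unique. In that case we write $\Pp_n$ and $\E_n$ for the stationary regime, $\pi_n$ for the stationary law of $Y$, and
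\[b_n=b_n(\lambda):=\Pp_n(X_1>0),\qquad \iota_n:=\lambda\,\E_n\sum_{i=1}^n(D_i-Y_i)^+ .\]
Thus $b_n>0$ is the probability that a job finds no idle server, and $\iota_n$ is the unused capacity per unit of time. In particular, $b_0=1$ and $\iota_0=0$.

The \emph{stability regions} $\SQ(\bp)$ and $\SW(\bp)$ are the sets of $\rho\in[0,1)$ for which the $s$-system is stable in models Q and W, respectively, with $\rho=0$ included by convention. In model Q with Poisson arrivals, Wald's identity shows that stability is equivalent to positive recurrence of the empty state in continuous time, so $\SQ(\bp)$ is the region studied in \cite{MP}.

\subsection{The Blocks of an Allocation Vector}\label{secBlocks}
Let $F(l):=p_1+\dots+p_l$ for $l\in\ii0s$. The greatest convex minorant of $F$ on $[0,s]$ is piecewise linear. Denote its vertices and slopes by
\[0=k_0<k_1<\dots<k_r=s,\qquad 0\le\theta_1<\dots<\theta_r .\]
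Then $\theta_j$ is the average of the $p_i$ over the \emph{block} $\ii{k_{j-1}+1}{k_j}$. Since $F$ lies above its minorant and meets it at the vertices,
\begin{align}
F(l)-F(k_{j-1})&\ge\theta_j\,(l-k_{j-1})&&\text{for } l\ge k_{j-1},\label{lower}\\
F(k_j)-F(l)&\le\theta_j\,(k_j-l)&&\text{for } l\le k_j.\label{upper}
\end{align}
Condition \eqref{gsc} holds if and only if $r=1$, in which case $\theta_1=1/s$. If $r\ge2$, then $\theta_1<1/s<\theta_r$.

\section{A Criterion for Both Models}\label{secCrit}
Every statement in this section holds in model Q and in model W.

\subsection{Preliminaries}
Let $\beta(y):=\Pp(D_i<y_i\text{ for all }i)$, so that $b_n=\int\beta\,d\pi_n$.

\begin{lemma}\label{lmFeller}
For continuous $f:\X\to\R$, both $\E[f(Y(1))\mid Y(0)=y]$ and $\beta(y)$ are jointly continuous in $(y,\lambda)$. Every invariant probability of $Y$ on $\X$ is a mixture of the laws $\pi_n$ of the stable $n$-systems.
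\end{lemma}

\begin{proof}
Fix $(y,\lambda)$. Almost surely, $X(1)$ is continuous at $(y,\lambda)$ and $\ind{X_1(1)=0}$ is constant near that point. In model W this is because $\Pp(\tau=\lambda y_1)=0$. In model Q it is because $D$ is integer-valued and a.s.\ locally constant in $\lambda$. Hence $Y(1)$ is a.s.\ continuous at $(y,\lambda)$, and bounded convergence gives the first claim. The sets $\X_n$ are absorbing and partition $\X$, so the restriction of an invariant measure to each of them is invariant. This gives the second claim.
\end{proof}

\begin{lemma}\label{lmFlow}
If the $n$-system is stable, then
\begin{gather}
\iota_n=n-\lambda+\lambda b_n(1-F(n)),\label{balance}\\
\lambda b_n\,(F(n)-F(l))<n-l\quad\text{for all } l\in\ii0{n-1}.\label{flow}
\end{gather}
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. For $l<n$, let $H(x):=x_{l+1}+\dots+x_n$. For $x\in\X_n$, this is the largest sum of $n-l$ finite coordinates. Therefore,
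\[H(X(1))-H(X(0))\ge\sigma_0\ind{l<J_0\le n}-\sum_{i=l+1}^n\bigl(D_i(0)-(D_i(0)-Y_i(0))^+\bigr),\]
with equality if $l=0$. The left side is at most $s\xi_0$ in absolute value. Under $\Pp_n$ it has mean zero: this holds for $H\wedge K$ by stationarity, and we let $K\to\infty$ by dominated convergence. For $l=0$ we have $\Pp_n(J\le n)=1-b_n(1-F(n))$, which gives \eqref{balance}. In general, $\Pp_n(l<J\le n)\ge b_n(F(n)-F(l))$, and $\E_n(D_n-Y_n)^+>0$ because $D_n$ is unbounded. This gives \eqref{flow}.
\end{proof}

Our test function is a smoothed maximum of the $k_j$ smallest loads. For $j\in\ii1r$ and $\eta\in(0,1)$, let
\[\phi_{j,\eta}(y):=\frac1\eta\ln\Bigl(\frac1\eta+\sum_{i\le k_j}e^{\eta y_i}\Bigr)\ge0,\qquad
g_{j,\eta}(y):=1-\Bigl(1+\eta\sum_{i\le k_j}e^{\eta y_i}\Bigr)^{-1}.\]
The function $g_{j,\eta}:\X\to[0,1]$ is continuous, and it tends pointwise to $\ind{y_{k_j}=\infty}$ as $\eta\to0$. The next estimate is proved in \S\ref{appDrift}.

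\begin{lemma}\label{lmDrift}
For fixed $\lambda$, there is $\epsilon(\eta)$, tending to $0$ with $\eta$, such that for all $y\in\X$ with $y_{k_j}<\infty$,
\[\E[\phi_{j,\eta}(Y(1))\mid Y(0)=y]-\phi_{j,\eta}(y)\le g_{j,\eta}(y)\bigl(\theta_j\beta(y)-1/\lambda\bigr)+\epsilon(\eta).\]
\end{lemma}

\subsection{Stability, One Block at a Time}
If the servers of blocks $j,\dots,r$ are saturated, then those of block $j$ receive jobs at the average rate $\lambda\theta_jb_{k_{j-1}}$ each. This suggests the condition
\begin{equation}\tag{C$_j$}
\text{the $k_{j-1}$-system is stable and}\quad\lambda\theta_j\,b_{k_{j-1}}<1 .
\end{equation}

\begin{theorem}\label{thStable}
If $(\mathrm C_1),\dots,(\mathrm C_j)$ hold, then the $k_j$-system is stable. In particular, the original system is stable if $(\mathrm C_1),\dots,(\mathrm C_r)$ hold.
\end{theorem}

Thus only the inequalities need to be checked, in increasing order of $j$: the first $j$ of them ensure that the next one is meaningful.

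\begin{proof}
We first observe that, for $i\le j$,
\begin{equation}\label{between}
\lambda\theta_ib_l<1\quad\text{whenever $k_{i-1}\le l<k_i$ and the $l$-system is stable.}
\end{equation}
For $l=k_{i-1}$, this is $(\mathrm C_i)$. For $l>k_{i-1}$, we combine \eqref{lower} with \eqref{flow} for the $l$-system, and get
\[\lambda b_l\theta_i(l-k_{i-1})\le\lambda b_l(F(l)-F(k_{i-1}))<l-k_{i-1}.\]

Start $Y$ from a point of $\X_{k_j}$. Since $\X$ is compact, the averaged laws $T^{-1}\sum_{t<T}\Pp(Y(t)\in\cdot)$ converge weakly along a subsequence. The limit $\nu$ is carried by the closed set $\bigcup_{l\le k_j}\X_l$. By Lemma \ref{lmFeller}, it is invariant, and $\nu=\sum_la_l\pi_l$, where the sum runs over those $l\le k_j$ for which the $l$-system is stable.

Fix $i\le j$, and average the inequality of Lemma \ref{lmDrift} for $\phi_{i,\eta}$ over the first $T$ steps. The left side telescopes and $\phi_{i,\eta}\ge0$, so that
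\[\int g_{i,\eta}\,(\theta_i\beta-1/\lambda)\,d\nu\ge-\epsilon(\eta).\]
Letting $\eta\to0$, we obtain by bounded convergence
\begin{equation}\label{key}
\sum_{l<k_i}a_l\,(\lambda\theta_ib_l-1)\ge0,\qquad i\in\ii1j .
\end{equation}
Suppose that $a_l=0$ for $l<k_{i-1}$, which is vacuous for $i=1$. By \eqref{between}, all remaining $a_l$ in \eqref{key} have strictly negative coefficients, so they vanish too. By induction on $i$, the invariant probability $\nu$ is carried by $\X_{k_j}$.
\end{proof}

\begin{corollary}\label{corMax}
In either model, the non-idling $\bp$-allocation policy is maximal if and only if \eqref{gsc} holds.
\end{corollary}

\begin{proof}
Under \eqref{gsc} we have $r=1$, and $(\mathrm C_1)$ reads $\rho<1$. Conversely, suppose that the system is stable for all $\lambda<s$. By \eqref{balance}, for every $K$,
\[s-\lambda=\iota_s\ge\lambda\,\E(D_1-K)^+\,\Pp_s(Y_1\le K).\]
The factor $\E(D_1-K)^+$ is at least its value at $\lambda=s$, which is positive. Hence $\pi_s$ converges to the point mass at $(\infty,\dots,\infty)$ as $\lambda\uparrow s$, and $b_s\to1$ by Lemma \ref{lmFeller}. Now \eqref{flow} with $l=k_{r-1}$ gives $\lambda\theta_rb_s<1$. Thus $s\theta_r\le1$, and $r=1$.
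\end{proof}

\subsection{Instability of an Overloaded Block}\label{secSplit}
Fix $k\in\ii0{s-1}$ and let $d:=s-k$. We build a permanently split system. Its front $U$ is the chain $X$ of the $k$-system, started at $\bo_k$. Its back $Z$ takes ordered values in $\R^d$, starts at the origin, receives the overflow of $U$, and is not reflected at zero:
\begin{equation}\label{back}
Z(t+1)=\mathcal R\Bigl(\ord{Z(t)+\sigma_t\ind{J_t>k}\be_{J_t-k}}-(D_{k+1}(t),\dots,D_s(t))\Bigr).
\end{equation}
Here $J_t$ is computed from $U(t)$. For $L>0$, let
\[T_L:=\inf\{t\ge0:\ L+Z_1(t)\le\|U(t)\|+\xi_t\}.\]
The following two lemmas are proved in \S\ref{appSplit} and \S\ref{appSpeed}.

\begin{lemma}\label{lmSplit}
Suppose that $p_{k+1}>0$. If $\E T_L=\infty$ for some $L$, then the $s$-system is not stable. If $\Pp(T_L=\infty)>0$ for some $L$, then in the $s$-system $\|X(t)\|\to\infty$ a.s., from every initial state.
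\end{lemma}

\begin{lemma}\label{lmSpeed}
If $k=k_{j-1}$ and the $k$-system is stable, then
\[\liminf_{t\to\infty}Z_1(t)/t\ge\theta_jb_k-1/\lambda\quad\text{a.s.}\]
\end{lemma}

\begin{theorem}\label{thUnstable}
If, for some $j$, the $k_{j-1}$-system is stable and $\lambda\theta_jb_{k_{j-1}}>1$, then in the original system $\|X(t)\|\to\infty$ a.s., from every initial state.
\end{theorem}

\begin{proof}
Take $k=k_{j-1}$. By \eqref{lower}, $p_{k+1}\ge\theta_j>0$. The sums of the $\xi_t$ between successive visits of $U$ to $\bo_k$ are i.i.d., and integrable by Wald's identity. The sum over the current cycle bounds $\|U(t)\|+\xi_t$, which is therefore a.s.\ $o(t)$. By Lemma \ref{lmSpeed}, $Z_1(t)-\|U(t)\|-\xi_t$ tends to infinity, so it is a.s.\ bounded below. Hence $\Pp(T_L=\infty)>0$ for large $L$, and Lemma \ref{lmSplit} applies.
\end{proof}

\section{The Stability Region under Queue-Based Allocation}\label{secQ}

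Theorems \ref{thStable} and \ref{thUnstable} decide stability unless the first condition to fail does so with equality. For queue lengths we can settle that case too, and show that there is a single threshold.

\begin{theorem}\label{thExact}
Consider model Q with an arbitrary vector $\bp$. There are numbers $\infty\ge\lambda_1>\dots>\lambda_r>0$, with $\lambda_1=1/\theta_1$, such that:
\begin{enumerate}
\item[(i)] the $k_j$-system is stable if and only if $\lambda<\lambda_j$;
\item[(ii)] for $j\ge2$, $\lambda_j$ is the unique solution in $(0,\lambda_{j-1})$ of $\lambda\theta_j\,b_{k_{j-1}}(\lambda)=1$.
\end{enumerate}
With $\rho^*(\bp):=\lambda_r/s$, we have
\[\SQ(\bp)=[0,\rho^*(\bp)),\]
and the number of jobs in the system tends to infinity a.s.\ if $\rho>\rho^*(\bp)$.
\end{theorem}

The proof is given in \S\ref{secProof}. We first establish the comparison on which it rests, and work out the consequences of the theorem for Poisson arrivals.

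\subsection{Monotonicity}

\begin{lemma}\label{lmMono}
Consider model Q, and let $\lambda\le\lambda'$.
\begin{enumerate}
\item[(a)] Copies $X$ and $X'$ with rates $\lambda$ and $\lambda'$, and with $X(0)\le X'(0)$ in $\X$, can be coupled so that $X(t)\le X'(t)$ and $Y(t)\le Y'(t)$ for all $t$. In particular, an $n$-system that is stable at $\lambda'$ is stable at $\lambda$.
\item[(b)] Let $k\le n$. If the $n$-system is stable at $\lambda$ and the $k$-system is stable at $\lambda'$, then $\pi_n^\lambda\le_{st}\pi_k^{\lambda'}$ and $b_n(\lambda)\le b_k(\lambda')$.
\item[(c)] If $k<n$ and both systems are stable at $\lambda$, then $\iota_k<\iota_n$ and
\begin{equation}\label{necessary}
\lambda b_k\,(F(n)-F(k))<n-k .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Use the same $\tau_t$, $N_{t,i}$ and $I_t$ in both copies. Then $D\ge D'$, so the service step preserves the order. The arrival step does too if $J=J'$. If $J\ne J'$, then $X_1=0$ and $X_1'\ge1$, so $X+\be_1\le X'$ and again $Y\le Y'$. If both copies start at $\bo_n$, then $X$ returns there no later than $X'$. This proves (a).

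For (b), start $X$ at $\bo_n$ and $X'$ in its stationary regime, and take time averages.

For (c), part (b) shows that each of the first $k$ terms of $\iota_n$ is at least the corresponding term of $\iota_k$. The other terms are positive, so $\iota_k<\iota_n$. By \eqref{balance} and $b_n\le b_k$,
\[k+\lambda b_k(1-F(k))<n+\lambda b_n(1-F(n))\le n+\lambda b_k(1-F(n)),\]
which is \eqref{necessary}.
\end{proof}

\subsection{Explicit Critical Values for Poisson Arrivals}\label{secPoisson}
With Poisson arrivals, $\Pp(D_i\ge y)$ equals $(1+\lambda)^{-y}$ in model Q and $e^{-\lambda y}$ in model W. In both cases $\lambda\E(D_i-y)^+=\Pp(D_i\ge y)$, so
\begin{equation}\label{idle}
\iota_n=\E_n\,\#\{i:X_i=0\}.
\end{equation}
We use \eqref{Vcr} to define $\Vcr(p)$ for all $p>0$. Note that $s\Vcr(p)$ is the positive root of $\lambda^2-(s-1)\lambda-(s-1)/p$. Our first statement extends \cite[Theorem 2]{MP} to all vectors and to both models, and provides its converse.

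\begin{proposition}\label{propUpper}
Consider either model with Poisson arrivals. Stability implies $\rho<\Vcr((s-1)\theta_r)$. If $k_{r-1}=1$, then the stability region equals $[0,\Vcr(1-p_1))$. In particular, for $p\in(0,1]$ and any service-time law in model W,
\[\SQ(\bp_{p,2})=\SW(\bp_{p,2})=[0,\Vcr(p)\wedge1).\]
\end{proposition}

\begin{proof}
In a stable system all $s\ge2$ servers are idle with positive probability. By \eqref{balance}, \eqref{idle} and \eqref{flow},
\[s-\lambda=\iota_s>1-b_s>1-\frac1{\lambda\theta_r}.\]
Thus $\lambda^2-(s-1)\lambda-1/\theta_r<0$, which is the first claim.

Let $k_{r-1}=1$ and $p:=1-p_1$. Then $r=2$, $\theta_1=p_1<1/s$, $\theta_2=p/(s-1)$ and $\Vcr(p)<1$. Condition $(\mathrm C_1)$ holds for all $\rho<1$. By \eqref{idle}, $\iota_1=1-b_1$, and then \eqref{balance} gives $b_1=\lambda/(1+\lambda p)$. So $(\mathrm C_2)$ is the inequality $\rho<\Vcr(p)$, and Theorem \ref{thStable} gives the second claim. This covers $\bp_{p,2}$ for $p>1-1/s$. For smaller $p$, we have $\Vcr(p)\ge1$ and Corollary \ref{corMax} applies.
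\end{proof}

Let $B_k(\lambda):=(\lambda^k/k!)/\sum_{i\le k}\lambda^i/i!$ be Erlang's loss probability. Take $k\in\ii1{s-1}$, $p\in(1-k/s,1]$ and $\lambda\le s$. Consider an $M/M/k$ queue in which a job finding all servers busy leaves with probability $p$. Its birth rate is $\lambda$ below level $k$, and $\lambda(1-p)<k$ from that level on. The stationary probability that all its servers are busy is therefore
\begin{equation}\label{bhat}
\hat b_{k,p}(\lambda):=\frac{\lambda B_{k-1}(\lambda)}{k-\lambda(1-p)+\lambda B_{k-1}(\lambda)} .
\end{equation}
The overflow rate $\lambda p\,\hat b_{k,p}(\lambda)$ is continuous and strictly increasing, and it vanishes at $0$. At $\lambda=s$ it exceeds $s-k$, because the throughput is less than $k$. We may thus define $\Vcr(p,k+1)$ as the unique $\rho\in(0,1)$ such that
\begin{equation}\label{Vpm}
s\rho\,p\,\hat b_{k,p}(s\rho)=s-k .
\end{equation}
Then $\Vcr(p,2)=\Vcr(p)$. Since $\hat b_{k,1}=B_k$, the value $\Vcr(1,m)$ is the one defined in \cite{MP}.

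\begin{proposition}\label{propLower}
Consider model Q with Poisson arrivals, and suppose that $r\ge2$. Let $k:=k_{r-1}$ and $p:=1-F(k)$. Then
\[\rho^*(\bp)\ge\Vcr(p,k+1),\]
with equality if and only if $k=1$ or $p=1$. In particular, $\SQ(\bp_{1,m})=[0,\Vcr(1,m))$ for all $m\in\ii2s$.
\end{proposition}

\begin{proof}
We have $p=(s-k)\theta_r>1-k/s$. Take $\lambda=\lambda_r$. By Theorem \ref{thExact} and \eqref{balance}, the $k$-system is stable, and
\begin{equation}\label{critical}
\lambda p\,b_k=s-k,\qquad s-\lambda=\iota_k>0 .
\end{equation}
Let $N$ be the number of busy front servers found by an arrival, and let $c_n:=\Pp_k(N=n)$. Poisson arrivals see time averages, so equating the crossing rates between $n-1$ and $n$ gives
\begin{equation}\label{crossing}
\lambda c_{n-1}=\E_k\bigl[\#\{i:X_i=1\};\,N=n\bigr]\le nc_n,\qquad n\in\ii1k .
\end{equation}
Hence $c_nn!/\lambda^n$ is nondecreasing in $n$. The Poisson law of parameter $\lambda$, conditioned on $\ii0l$, has mean $\lambda(1-B_l(\lambda))$. Reweighting it by a nondecreasing function cannot lower its mean, and raises it unless the function is constant. Therefore,
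\begin{equation}\label{mlr}
\E_k[N\mid N\le l]\ge\lambda(1-B_l(\lambda)),\qquad l\le k,
\end{equation}
with equality if and only if \eqref{crossing} is an equality for all $n\in\ii1l$. By \eqref{balance}, \eqref{idle} and \eqref{mlr} with $l=k-1$,
\[\lambda(1-p\,b_k)=\E_kN\ge kb_k+(1-b_k)\lambda(1-B_{k-1}(\lambda)).\]
This rearranges to $b_k\le\hat b_{k,p}(\lambda)$.

Equality holds if $k=1$. It also holds if $p=1$, because then no job ever waits at a front server. Suppose that $k\ge2$ and $p<1$. The front can fill up, accept one more job, and then empty all its queues of length one. So the front state $(0,\dots,0,2)$ has positive probability, \eqref{crossing} is strict for $n=1$, and $b_k<\hat b_{k,p}(\lambda)$. Comparing \eqref{critical} with \eqref{Vpm} proves the claims. For $\bp_{1,m}$, we have $k=m-1$ and $p=1$.
\end{proof}

\begin{corollary}\label{corWorst}
In model Q with Poisson arrivals, the minimum of $\rho^*(\bp)$ over all $\bp$ is attained at $(0,\dots,0,1)$, and equals
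\[\Vcr(1,s)=1-(1+o(1))\sqrt{\frac{\ln s}s}\qquad\text{as } s\to\infty .\]
\end{corollary}

\begin{proof}
For the vector $(0,\dots,0,1)$, the $k$-systems with $k<s$ are Erlang loss systems. By Lemma \ref{lmMono}(c), their mean number of idle servers, $k-\lambda(1-B_k(\lambda))$, increases with $k$. Now let $\bp$ be any vector with $r\ge2$, and take $k=k_{r-1}$ and $\lambda=\lambda_r$. By \eqref{critical} and \eqref{mlr} with $l=k$,
\[s-\lambda\le k-\lambda(1-B_k(\lambda))\le s-1-\lambda(1-B_{s-1}(\lambda)).\]
Thus $\lambda B_{s-1}(\lambda)\ge1$, that is, $\rho^*(\bp)\ge\Vcr(1,s)$. Proposition \ref{propLower} gives equality for $(0,\dots,0,1)$.

Finally, let $\lambda=s-c\sqrt{s\ln s}$ with $c>0$, and let $\Pi$ be Poisson with mean $\lambda$. Then $\Pp(\Pi<s)\to1$, and Stirling's formula gives
\[\lambda B_{s-1}(\lambda)=\frac{s\,\Pp(\Pi=s)}{\Pp(\Pi<s)}\sim\frac{s^{(1-c^2)/2}}{\sqrt{2\pi}} .\]
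This tends to $\infty$ for $c<1$ and to $0$ for $c>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thExact}}\label{secProof}
We construct $\lambda_j$ inductively, so that:
\begin{enumerate}
\item[(A)] $(\mathrm C_1),\dots,(\mathrm C_j)$ hold for all $\lambda<\lambda_j$;
\item[(B)] if $\lambda_j<\infty$, then the $k_{j-1}$-system is stable at $\lambda_j$, and $\lambda_j\theta_jb_{k_{j-1}}(\lambda_j)=1$.
\end{enumerate}
By (A) and Theorem \ref{thStable}, the $k_j$-system is stable for $\lambda<\lambda_j$. By (B) and \eqref{lower}, inequality \eqref{necessary} fails at $\lambda_j$ for $k=k_{j-1}$ and every $n>k$. Together with Lemma \ref{lmMono}(a), this shows that
\begin{equation}\label{none}
\text{no $n$-system with $n>k_{j-1}$ is stable at any }\lambda\ge\lambda_j .
\end{equation}
So (A) and (B) imply assertion (i).

For $j=1$, both hold with $\lambda_1=1/\theta_1$. Suppose that they hold for some $j<r$, and let
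\[f(\lambda):=\lambda\theta_{j+1}b_{k_j}(\lambda),\qquad 0<\lambda<\lambda_j .\]
By Lemma \ref{lmMono}(b), $f$ is strictly increasing, and clearly $f(0+)=0$.

The function $f$ is continuous. Indeed, let a sequence of rates converge to $\lambda\in(0,\lambda_j)$, and let $\nu$ be a weak limit point of the corresponding laws $\pi_{k_j}$. By Lemma \ref{lmFeller}, $\nu$ is invariant at rate $\lambda$. The laws are eventually dominated by $\pi_{k_j}^{\lambda'}$, for any fixed $\lambda'\in(\lambda,\lambda_j)$. Hence $\nu$ is carried by $\X_{k_j}$, and equals $\pi_{k_j}^\lambda$. The joint continuity of $\beta$ now gives that of $f$.

Next, $f(\lambda_j-)>1$. If $\lambda_j=\infty$, this is because $b_{k_j}$ is positive and nondecreasing. Otherwise, let $\nu$ be a weak limit point of $\pi_{k_j}^\lambda$ as $\lambda\uparrow\lambda_j$. It is invariant at rate $\lambda_j$. By Lemma \ref{lmFeller} and \eqref{none}, it is a mixture of laws $\pi_l^{\lambda_j}$ with $l\le k_{j-1}$. Lemma \ref{lmMono}(b) and (B) then give
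\[f(\lambda_j-)=\lambda_j\theta_{j+1}\int\beta\,d\nu\ge\lambda_j\theta_{j+1}b_{k_{j-1}}(\lambda_j)=\frac{\theta_{j+1}}{\theta_j}>1 .\]

Thus $f=1$ has a unique solution $\lambda_{j+1}\in(0,\lambda_j)$, which satisfies (A) and (B). This proves (i) and (ii). Stability of the $s$-system forces $s-\lambda=\iota_s>0$, so $\lambda_r\le s$ and $\SQ(\bp)=[0,\lambda_r/s)$. Finally, Theorem \ref{thUnstable} with $j=r$ applies to all $\lambda$ slightly larger than $\lambda_r$, and Lemma \ref{lmMono}(a) extends the divergence to all larger rates.\qed

\section{Comparison with Workload-Based Allocation Policies}\label{secW}

The conjecture in \cite{MP} that the two types of routing have the same stability region was based on simulations of $\bp_{p,2}$ and $\bp_{1,3}$. It is true for these vectors, but not in general.

\begin{theorem}\label{thWork}
Let arrivals be Poisson and service times exponential, and let $m\in\ii2s$. If $p\le1-(m-1)/s$, then $\SW(\bp_{p,m})=\SQ(\bp_{p,m})=[0,1)$. Otherwise,
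\[\SW(\bp_{p,m})=[0,\Vcr(p,m))\subseteq\SQ(\bp_{p,m}),\]
and the two regions are equal if and only if $m=2$ or $p=1$.
\end{theorem}

\begin{proof}
Let $k:=m-1$ and $d:=s-k$. Condition \eqref{gsc} is equivalent to $p\le1-k/s$, so Corollary \ref{corMax} gives the first claim. For larger $p$, we have $r=2$, $k_1=k$, $\theta_1=(1-p)/k<1/s$ and $\theta_2=p/d$. By Proposition \ref{propLower}, it only remains to identify $\SW(\bp_{p,m})$.

In model W, the $k$-system routes the jobs it accepts by JSW, which is equivalent to serving them from a common FIFO queue \cite{KW}. It is therefore the $M/M/k$ queue of \S\ref{secPoisson}, and $b_k=\hat b_{k,p}(\lambda)$. By Theorems \ref{thStable} and \ref{thUnstable}, the system is stable for $\rho<\Vcr(p,m)$, and unstable for $\Vcr(p,m)<\rho<1$.

Now let $\rho=\Vcr(p,m)$, and consider the split system of \S\ref{secSplit}. By Lemma \ref{lmSplit}, it suffices to show that $\E T_L=\infty$ for large $L$. Let $0=R_0<R_1<\cdots$ be the visits of $U$ to $\bo_k$, and set
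\[\zeta_u:=\sum_{R_{u-1}\le t<R_u}\xi_t,\qquad M_u:=\max_{i\le u}\zeta_i,\qquad S_u:=\sum_{i=1}^dZ_i(R_u).\]
The number of jobs in the front is a birth-and-death process with bounded rates and constant negative drift from level $k$ on. So $R_1$ has a geometric tail. Since $\xi_t$ is independent of $\{R_1>t\}$, Minkowski's inequality gives $\E\zeta_1^4<\infty$. The sequence $(S_u)$ is a nondegenerate random walk. Its steps are bounded in absolute value by $d\zeta_u$, and have mean $(p\,b_k-d/\lambda)\E R_1=0$.

Every overflowing job joins the smallest coordinate of $Z$. Hence $Z_d-Z_1$ never exceeds the largest service time seen so far. For $R_{u-1}\le t<R_u$, it follows that
\[Z_1(t)\ge Z_1(R_u)-\zeta_u\ge S_u/d-2M_u,\qquad \|U(t)\|+\xi_t\le M_u .\]
Consequently $T_L\ge\kappa-1$, where $\kappa:=\inf\{u\ge1:L+S_u/d\le3M_u\}$. Note that $\kappa\le\kappa_L:=\inf\{u:S_u\le-dL\}$, and that
\[M_u\le u^{1/3}+\sum_{i\ge1}(\zeta_i-i^{1/3})^+,\]
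where the sum has mean at most $\E\zeta_1^4$. If $\E T_L<\infty$, then $\E S_\kappa=0$ by Wald's identity, and so
\begin{equation}\label{wald}
L\le3\,\E M_\kappa\le3\,\E\kappa_L^{1/3}+3\,\E\zeta_1^4 .
\end{equation}
For a centered random walk with finite positive variance, the first strict descending ladder epoch exceeds $n$ with probability $O(n^{-1/2})$ \cite[XII.7 and XVIII.5]{Fel}. It thus has a finite moment of order $2/5$. By the elementary renewal theorem, the number of ladder steps up to time $\kappa_L$ has mean $O(L)$. Subadditivity of $x\mapsto x^{2/5}$ and Wald's identity give $\E\kappa_L^{2/5}=O(L)$, whence $\E\kappa_L^{1/3}=O(L^{5/6})$. So \eqref{wald} fails for large $L$, as required.
\end{proof}

For example, take $s=3$ and $\bp=(\frac12,0,\frac12)$. The workload-based system is stable if and only if $\lambda^3<\lambda^2+3\lambda+4$, that is, for $\rho$ below approximately $0.893$. The queue-based system remains stable somewhat beyond this value. The proof of Proposition \ref{propLower} explains why the cruder information does better. Under queue-based routing, one front server may be idle while jobs wait at another, and no routing error is made during that time.

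\section{Summary}\label{secSum}
For queue-based routing with exponential service times and renewal arrivals, we determined the stability region of every non-idling $\bp$-allocation policy, including the fact that the system is unstable at the critical load. For Poisson arrivals, the critical load solves an explicit equation when $k_{r-1}\le1$ or $F(k_{r-1})=0$. In the remaining cases it involves a stationary probability for which we have no closed form, and it lies between the bounds of Propositions \ref{propUpper} and \ref{propLower}.

For workload-based routing, the same criterion applies outside the case of equality. We resolved that case for maximal policies and in the settings of Proposition \ref{propUpper} and Theorem \ref{thWork}. We have not resolved it in general, nor shown that $\SW(\bp)$ is always an interval. Queue-based routing with non-exponential service times is not covered by our results.

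\appendix
\section{Remaining Proofs}\label{secApp}

We use the following estimate twice. For $c\ge0$ and $x\in\R^n$, let
\[\phi(x):=\frac1\eta\ln\Bigl(c+\sum_ie^{\eta x_i}\Bigr),\qquad w_i(x):=\partial_i\phi(x)=\frac{e^{\eta x_i}}{c+\sum_le^{\eta x_l}} .\]
If $\max_i|h_i|\le\xi$, then $w_i(x+h)/w_i(x)\in[e^{-2\eta\xi},e^{2\eta\xi}]$. Since $\sum_iw_i\le1$, we get
\begin{equation}\label{taylor}
\sum_i|w_i(x+h)-w_i(x)|\le\delta_\eta,\qquad
\Bigl|\phi(x+h)-\phi(x)-\sum_iw_i(x)h_i\Bigr|\le\xi\delta_\eta,
\end{equation}
where $\delta_\eta:=2\wedge(e^{2\eta\xi}-1)$. For $\xi$ distributed as $\xi_t$, dominated convergence gives $\E[(1+\xi)\delta_\eta]\to0$ as $\eta\to0$. Below, $o(1)$ denotes a deterministic quantity that vanishes with $\eta$ and does not depend on the state.

\subsection{Proof of Lemma \ref{lmDrift}}\label{appDrift}
Take $n=k_j$ and $c=1/\eta$, and apply $\phi$ and $w_i$ to the first $n$ coordinates of a vector. Then $\phi=\phi_{j,\eta}$, and $g:=\sum_iw_i=g_{j,\eta}$. As $\phi$ is symmetric and increasing in its $n$ arguments, $\phi(\ord x)\le\phi(x)$ for every $s$-vector $x$.

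\emph{Service step.} Let $X=\ord{(y-D)^+}$, and note that $(y_i-D_i)^+-y_i=-D_i+(D_i-y_i)^+$. If $y_i<D_i$, then $w_i(y)\le\eta e^{\eta\xi}$. Hence
\[\sum_{i\le n}w_i(y)(D_i-y_i)^+\le\xi\,(1\wedge s\eta e^{\eta\xi}),\]
and the right side has mean $o(1)$. Moreover, $|X_i-y_i|\le\xi$ for $i\le n$. By \eqref{taylor},
\begin{equation}\label{service}
\E\phi(X)\le\phi(y)-g(y)/\lambda+o(1),\qquad \E|g(X)-g(y)|\le o(1).
\end{equation}

\emph{Arrival step.} For ordered $x$, we have $0=:w_0\le w_1(x)\le\dots\le w_n(x)$. Summation by parts and \eqref{upper} give
\[\sum_{i\le n}p_iw_i=\sum_{l=0}^{n-1}(w_{l+1}-w_l)(F(n)-F(l))\le\theta_j\sum_{l=0}^{n-1}(w_{l+1}-w_l)(n-l)=\theta_j\,g(x).\]
If $x_1>0$, then $J$ has law $\bp$. If $x_1=0$, then $J=1$ and $w_1(x)\le\eta$. In both cases, \eqref{taylor} yields
\[\E\phi(\ord{x+\sigma\be_J})\le\phi(x)+\theta_j\,g(x)\ind{x_1>0}+o(1).\]
Put $x=X$, take expectations, and use \eqref{service} and $\Pp(X_1>0)=\beta(y)$.\qed

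\subsection{Proof of Lemma \ref{lmSplit}}\label{appSplit}
Let $\mathcal A_L$ be the set of states of $\X_s$ whose first $k$ coordinates vanish and whose other coordinates are at least $L$. We first show that $X$, started at $\bo_s$, reaches $\mathcal A_L$ before returning to $\bo_s$ with positive probability.

Choose $a>0$ with $\Pp(a\le\sigma\le2a)>0$, taking $a=1$ in model Q. For any $n>s$, the following event has positive probability:
\begin{itemize}
\item $I_t=k+1$ and $\sigma_t\in[a,2a]$ for all $t<n$;
\item $\sum_{t<n-1}\max_iD_i(t)<a$, and $D_i(n-1)\in[2a,3a]$ for all $i$.
\end{itemize}
On this event, the first $s$ jobs occupy all servers, no server empties before the last step, and the other $n-s$ jobs join rank $k+1$. The $k$ smallest loads therefore stay at most $2a$, and they vanish at the last step. Without service, every $d$ of the later jobs would raise the $(k+1)$th load by at least $a$. Service lowers it by at most $4a$ in total. So $X(n)\in\mathcal A_L$ if $n$ is large.

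Now start $X$ at $(0,\dots,0,v)\in\mathcal A_L$, with the same inputs as $(U,Z)$. Let $Z^v$ solve \eqref{back} from $v$. That recursion is monotone and commutes with adding a constant to all coordinates, so $Z_1^v(t)\ge L+Z_1(t)$. For $t<T_L$, we then have
\[Z_1^v(t)-\max_iD_i(t)>\|U(t)\|+\sigma_t .\]
Throughout step $t$, all back loads thus remain positive and above all front loads. By induction,
\[X(t)=(U_1(t),\dots,U_k(t),Z^v(t))\ne\bo_s\quad\text{for all finite } t\le T_L .\]

If $\E T_L=\infty$, it follows that the mean return time to $\bo_s$ is infinite. If $\Pp(T_L=\infty)>0$, the return probability is less than $1$, so $\bo_s$ is a.s.\ visited finitely often. On any bounded set, the probability of moving to $\bo_s$ in one step is bounded away from zero. By the conditional Borel--Cantelli lemma, every bounded set is then visited finitely often as well.\qed

\subsection{Proof of Lemma \ref{lmSpeed}}\label{appSpeed}
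Take $n=d$ and $c=0$, and let $\psi(z):=-\phi(-z)$. This function is symmetric, and $\psi(z)\le z_1$. For ordered $z$, its partial derivatives $v_i:=w_i(-z)$ are nonincreasing in $i$ and sum to $1$. With $v_{d+1}:=0$, summation by parts and \eqref{lower} give
\[\sum_{i=1}^dp_{k+i}v_i=\sum_{l=1}^d(v_l-v_{l+1})(F(k+l)-F(k))\ge\theta_j .\]
Let $\Delta_t:=\psi(Z(t+1))-\psi(Z(t))$, and let $\mathcal F_t$ be generated by the inputs of the steps before $t$. Applying \eqref{taylor} to the two halves of \eqref{back}, we obtain
\[\E[\Delta_t\mid\mathcal F_t]\ge\theta_j\ind{U_1(t)>0}-1/\lambda-o(1).\]
The time averages of the indicator converge a.s.\ to $b_k$, since $U$ is regenerative with a finite mean cycle length.

The time averages of $\Delta_t-\E[\Delta_t\mid\mathcal F_t]$ converge a.s.\ to $0$. To see this, note that $|\Delta_t|\le\xi_t$, and that $\xi_t$ is independent of $\mathcal F_t$. The contribution of $\Delta_t\ind{\xi_t\le K}$ is a sequence of bounded martingale differences, whose averages vanish. The remainder is at most $\xi_t\ind{\xi_t>K}+\E[\xi;\xi>K]$ in absolute value. The averages of this bound tend to $2\E[\xi;\xi>K]$, which is arbitrarily small for large $K$.

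Hence $\liminf_tZ_1(t)/t\ge\liminf_t\psi(Z(t))/t\ge\theta_jb_k-1/\lambda-o(1)$ a.s. Letting $\eta\to0$ along a sequence completes the proof.\qed

\end{document}
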